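# Extreme Values of the Hessian Index on the Energy Surface of the Pure Spherical Spin Glass

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how far the number of negative eigenvalues of the Hessian (the index) can depart from its mean within one typical sample of the pure spherical $p$-spin model. The result holds for every $p\ge3$ and every fixed energy strictly between the two thresholds. Among stationary points the largest deviation is $\pi^{-1}\sqrt{\Sigma N\log N}$, where $\Sigma$ is the complexity. Among all configurations of that energy it is $(2\pi)^{-1}\sqrt N\log N$. Both statements are cases of one formula, valid for configurations whose gradient is at most $\delta$, for any $\delta=\delta_N$. The formula shows that approximate stationary points reach the same extreme deviations as true ones precisely when $\delta\le N^{-1/4}e^{o(\sqrt{\log N})}$, in units where a typical gradient is of order one.

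## I. Introduction

Random matrices enter the theory of glassy systems through the Hessian of the energy, whose index counts the unstable directions at a configuration. Cavagna, Garrahan and Giardina [1] modelled the Hessian at energy $E$ by $W-E$, with $W$ in the Gaussian Orthogonal Ensemble (GOE). For $|E|<2$ they found a Gaussian index, with variance $\pi^{-2}\log N$ and mean $N\alpha(E)$, where
$$\alpha(E)=\int_{-2}^E\rho(\lambda)\,d\lambda,\qquad \rho(\lambda)=\frac1{2\pi}\sqrt{4-\lambda^2}.$$
This limit law was later proved in [2]. Two uses motivate the computation in [1]. One concerns stationary points, as in spin glass theory. The other concerns arbitrary configurations, as in the instantaneous normal mode theory of liquids.

A single sample, however, carries a continuum of correlated Hessians at each energy. Some of them lie far in the tails of the index distribution. We therefore ask: *what are the largest and smallest indices present at a given energy, and how do they depend on how nearly stationary the configuration is required to be?*

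On the unit sphere $S^N\subset\mathbb R^{N+1}$ let
$$H(x)=\frac1{\sqrt{Np(p-1)}}\sum J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},$$
with independent standard Gaussian couplings. We call $e(x)=pH(x)$ the energy and write $g(x)$ for the spherical gradient. The spherical Hessian is $M(x)=W(x)-e(x)$, where $W(x)$ is the restriction of $D^2H(x)$ to $x^\perp$. Its index is $\mathcal I(x)$. In these units the thresholds are $\pm2$ and a typical gradient has length $(p-1)^{-1/2}$. Put
$$\mathcal X_\delta=\{x:\ |e(x)-E|\le 1/N,\ |g(x)|\le\delta\},$$
$$\Sigma=\tfrac12\log(p-1)-\frac{p-2}{4p}E^2,\qquad \ell(\delta)=\log_+\!\big(\min(\delta,1)^2\sqrt N\big).$$
The complexity $\Sigma$ is positive for $|E|\le 2$.

**Theorem.** *Fix $p\ge3$ and $E\in(-2,2)$. Let $\delta=\delta_N\in[0,\infty]$ be any deterministic sequence, and set*
$$R_N=\frac{\sqrt N}{\pi}\Big(\sqrt{\Sigma\log N}+\ell(\delta)\Big).\tag{1}$$
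*Then, in probability,*
$$\frac{\max_{\mathcal X_\delta}\mathcal I-N\alpha(E)}{R_N}\to1,\qquad \frac{\min_{\mathcal X_\delta}\mathcal I-N\alpha(E)}{R_N}\to-1 .$$

The closest earlier work concerns either one matrix or the counting of stationary points. For one matrix at $E=0$, the Coulomb gas calculation of [3] predicts that a deviation $k$ of the index has probability about $\exp[-\pi^2k^2/(2\log(N/k))]$. We prove the version that we need. The mean number of stationary points of given index and energy was expressed through the GOE in [4]. Concentration of the count was proved below the threshold in [5], for fixed index in [6], and above the threshold, for $p\ge32$ and with no constraint on the index, in [7]. Here we need a sharp second moment for all $p\ge3$, for Hessians restricted to an exponentially rare event. The maximal index in the span of a fixed number of Gaussian matrices appears in [8].

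The second term of (1) comes from an ascent along directions of large curvature. This idea is due to Subag [9], who applied it to the energy. We apply it to a smoothed index, while the smoothing scale shrinks.

Section II treats one matrix. Section III proves the theorem from two lemmas, whose proofs occupy the two appendices. Section IV discusses approximate saddles, and Section V concludes.

## II. A preliminary calculation for one matrix

Constants $c,C>0$ may depend on $p$, $E$ and fixed auxiliary parameters, and $N$ is large. We write
$$\rho_0=\rho(E),\qquad b=(\log N)^{1/4},\qquad \eta_-=N^{-1/2}\log^5N,\qquad \eta_+=\log^{-5}N .$$
The ordered GOE eigenvalues have density $P(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-N\sum\lambda_i^2/4}$. For $\operatorname{Im}z>0$ let
$$\mathcal L(z)=\sum_i\log(\lambda_i-z)-N\!\int\!\log(\lambda-z)\rho(\lambda)\,d\lambda,\qquad S(z)=\sum_i\frac1{\lambda_i-z}.$$
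Put $X=-\mathcal L'=S-Nm$, where $m$ is the Stieltjes transform of $\rho$. It satisfies $m^2+zm+1=0$, and $2m+z=2\pi i\rho_0+O(\eta)$ at $z_\eta=E+i\eta$.

Keeping the regulator finite in the determinant formula of [1] gives the centred, smoothed index
$$\Phi_\eta=-\frac1\pi\operatorname{Im}\mathcal L(z_\eta),\qquad \partial_\eta\Phi_\eta=\frac1\pi\operatorname{Re}X(z_\eta),\qquad \Phi_\infty=0 .$$
For $\eta=N^{-1/2}$ and $|e-E|\le\eta$,
$$\big|\#\{\lambda_i<e\}-N\alpha(E)-\Phi_\eta\big|\le C\sqrt N+C\eta|X(z_\eta)|.\tag{2}$$
Indeed, $1_{\lambda<e}+\pi^{-1}\operatorname{Im}\log(\lambda-z_\eta)+\pi^{-1}\eta\operatorname{Re}(\lambda-z_\eta)^{-1}$ has modulus at most $C\eta\operatorname{Im}(\lambda-z_\eta)^{-1}$. Summing this bound over the eigenvalues, and integrating it against $N\rho$, gives (2).

We use two published estimates.

*i) The local law* [10, Theorem 1.1 and Remark 1.3]. There is $\tilde\eta>0$ such that
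$$\mathbb E|X(z)|^k\le (Ck)^{k/2}(\operatorname{Im}z)^{-k}\tag{3}$$
for all $k\ge1$, $0<\operatorname{Im}z\le\tilde\eta$ and $|\operatorname{Re}z|\le2+\operatorname{Im}z$.

Let $\mathcal D=\{|\operatorname{Re}z-E|\le\operatorname{Im}z,\ \frac12N^{-1/2}\le\operatorname{Im}z\le\tilde\eta\}$. Call $W$ *regular* if $|X(z)|\le\sqrt N\log N/\operatorname{Im}z$ on $\mathcal D$. By (3) and a net, this fails with probability at most $e^{-cN\log^2N}$. For regular $W$ and $\eta_-\le\eta\le\tilde\eta/2$, Cauchy's estimate gives
$$S(z_\eta)=N\big(m(E+i0)+O(\eta+\log^{-4}N)\big),\qquad |S'(z_\eta)|\le CN+C\frac{\sqrt N\log N}{\eta^2}.\tag{4}$$

*ii) Rigidity* [11]. For a symmetric $n\times n$ matrix let $\mathsf d(A)^2=\sum_i(\lambda_i(A)-\gamma_i)^2$, where $\gamma_i\in[-2,2]$ solves $\alpha(\gamma_i)=i/n$. For the GOE, $\max_i|\lambda_i-\gamma_i|\le N^{-3/5}$ except with probability smaller than any power of $1/N$. In particular $\mathbb E\,\mathsf d(W)^2\to0$. By interlacing, deleting one row and column of $A$ gives a matrix with $\mathsf d\le2\mathsf d(A)+o(1)$.

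We now perform a change of variables of the kind used in [12]. For $\eta_-\le\eta<\eta'\le\eta_+$ and $|\theta|\le\sqrt{N\log N}$, move each eigenvalue by
$$\psi(\lambda)=-\beta\int_\eta^{\eta'}\operatorname{Im}\frac{du}{\lambda-z_u},\qquad \beta=\frac{\theta}{\pi^2\rho_0N}.$$
Since $|\psi'|\le|\beta|/\eta\le\log^{-4}N$, this map is an increasing diffeomorphism. The image of a set $\mathcal T$ has probability $\mathbb E[e^{-\mathcal J_\theta}1_{\mathcal T}]$, where
$$\mathcal J_\theta=\frac N2\sum_i\lambda_i\psi(\lambda_i)+\frac N4\sum_i\psi(\lambda_i)^2-\sum_{i\le j}\log(1+D_{ij}).$$
Here $D_{ij}$ is the divided difference of $\psi$ at $\lambda_i,\lambda_j$, and $D_{ii}=\psi'(\lambda_i)$. We claim that, uniformly over regular matrices,
$$\mathcal J_\theta=\theta(\Phi_\eta-\Phi_{\eta'})+\frac{\theta^2}{2\pi^2}\log\frac{(\eta+\eta')^2}{4\eta\eta'}+o(N).\tag{5}$$

The part of $\mathcal J_\theta$ linear in $\psi$ is exactly
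$$-\frac\beta2\int_\eta^{\eta'}\operatorname{Im}\big[N(2m+z)X+X^2+S'\big](z_u)\,du .$$
By regularity and (4), it equals $\theta(\Phi_\eta-\Phi_{\eta'})+O(|\theta|\sqrt N\log^{-3}N)$. Next, Minkowski's inequality gives
$$\sum_i\psi(\lambda_i)^2\le C\theta^2\eta'/N=o(1).\tag{6}$$
Finally,
$$\sum_{i,j}D_{ij}^2=\frac{\beta^2}2\iint_{[\eta,\eta']^2}\operatorname{Re}\left[\Big(\frac{S(z_u)-\overline{S(z_w)}}{i(u+w)}\Big)^2-\Big(\frac{S(z_u)-S(z_w)}{i(u-w)}\Big)^2\right]du\,dw .$$
By (4) the integrand is $(2\pi\rho_0N)^2(u+w)^{-2}(1+O(\log^{-4}N))$. The nonlinear part of the logarithms is $\frac14(1+O(\log^{-4}N))\sum_{i,j}D_{ij}^2+o(N)$. Integrating proves (5).

For $0\le\eta<\eta'\le\infty$, let $L(\eta,\eta')$ be the integral of $du/u$ over $[\eta,\eta']\cap[N^{-1/2},1]$.

**Lemma 1.** *Fix $\epsilon,s_0>0$. For $s_0\le s\le\log N$, $N^{-1/2}\le\eta<\eta'\le\infty$ and $L=L(\eta,\eta')$,*
$$\mathbb P\Big(|\Phi_\eta-\Phi_{\eta'}|\ge\frac{1+\epsilon}\pi\sqrt{2Ns(L+b)}\Big)\le e^{-Ns}.$$

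*Proof.* Let $Y$ be the contribution of the scales in $[\eta_-,\eta_+]$. Since $\mathbb Ee^{-\mathcal J_\theta}=1$, equation (5) gives
$$\mathbb E[e^{\pm\theta Y};\ \text{regular}]\le e^{\theta^2L/2\pi^2+o(N)}.$$
Take $\theta=\pi\sqrt{2Ns/(L+b)}$. Then $|Y|\le\pi^{-1}(1+\epsilon/2)\sqrt{2Ns(L+b)}$, except with probability $e^{-(1+\epsilon)Ns+o(N)}$.

By (3) and Minkowski's inequality, the other scales below $\tilde\eta$ contribute $O(\sqrt{Ns}\log\log N)$, except with probability $e^{-2Ns}$. For $u\ge\tilde\eta$ we have $|\Phi_u|\le C+C\sqrt N\,\mathsf d(W)$. By Gaussian concentration this is $O(\sqrt{Ns})$, with the same exceptional probability. Both contributions are $o(\sqrt{Nsb})$. ∎

For fixed $s>0$ put $K=N\alpha(E)+\pi^{-1}\sqrt{sN\log N}$, and define the open set
$$\mathcal G_s=\{W:\ \#\{\lambda_i<E\}\ge K,\ \ \mathsf d(W)<1/\log N,\ \ |\operatorname{Tr}W|<1\}.$$

**Lemma 2.** $\mathbb P(\#\{\lambda_i<E\}\ge K-1)\le e^{-Ns+o(N)}$ *and* $\mathbb P(\mathcal G_s)\ge e^{-Ns-o(N)}$.

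*Proof.* The first bound follows from (2), (3) and Lemma 1.

For the second, fix $s'>s$. Take $\eta=\eta_-$, $\eta'=\eta_+$ and $\theta=\pi\sqrt{2Ns'/L}$, where $L\sim\frac12\log N$. Let $\mathcal T$ consist of the regular spectra with $\max|\lambda_i-\gamma_i|\le N^{-3/5}$ and $|\Phi_\eta-\Phi_{\eta'}|\le\sqrt N$. Then $\mathbb P(\mathcal T)\to1$. By (5), the image $\mathcal T'$ has probability $e^{-Ns'+o(N)}$.

We have $\psi=-(1+o(1))\beta L$ within distance $2\beta L$ of $E$, and $N\rho_0\beta L\sim\pi^{-1}\sqrt{s'N\log N}$. So every spectrum in $\mathcal T'$ has at least $K$ points below $E-N^{-1/2}$. By (6) it also has $\mathsf d\le C\log^{-3}N$, and hence trace $O(\sqrt N\log^{-3}N)$. Every translate of it with trace in $(-1,1)$ therefore lies in $\mathcal G_s$.

The trace of $W$ is Gaussian with variance $2$ and is independent of the traceless part. Thus $\mathbb P(\mathcal G_s)\ge c\,\mathbb P(\mathcal T')$. Let $s'\downarrow s$. ∎

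## III. The range of the index

At a fixed $x$, the restrictions to $x^\perp$ of the derivatives of $H$ of different orders are independent. The energy has variance $p/((p-1)N)$, each component of $g$ has variance $1/((p-1)N)$, and $W(x)$ is a GOE matrix.

We write $\mathcal L(x,z)$ and $\Phi_\eta(x)$ for the quantities of Section II evaluated at $W(x)$, and set $\Phi_0(x)=\mathcal I(x)-N\alpha(E)$. The symbol $\nabla$ denotes the covariant derivative in $x$. "With high probability" means with probability tending to one.

**Lemma 3** (Appendix A). *Fix $\epsilon>0$ and let $\kappa=(p-2)\pi\rho_0$. The following hold simultaneously for all $x\in S^N$, on an event $\Omega$ of high probability.*

*(i) All derivatives of $H$ have operator norm at most $C$. The spectral distribution of $W(x)$ tends to $\rho$, uniformly in $x$.*

*(ii) $|\nabla\mathcal L(x,z)|\le\sqrt{N/\operatorname{Im}z}\,\log^2N$ for $z\in\mathcal D$.*

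*(iii) For each $\eta\in[\eta_-,\eta_+]$ there is a three-dimensional subspace of $x^\perp$ whose unit vectors satisfy*
$$\tfrac12\nabla^2\Phi_\eta(y,y)-\kappa\,\partial_\eta\Phi_\eta\ge(1-\epsilon)\frac{\kappa\sqrt N}{\pi\eta}.$$

**Lemma 4** (Appendix B). *Fix $0<s<\Sigma$. With high probability there is a stationary point $x_0$ with $e(x_0)\in[E,E+1/N]$ and $W(x_0)\in\mathcal G_s$.*

We first bound the effective number of trials that $\mathcal X_\delta$ offers at a given resolution. We use the identity $\int\log|\lambda-E|\rho(\lambda)d\lambda=E^2/4-1/2$. If $\varphi_0=((p-1)N/2\pi)^{N/2}$ is the density of $g(x)$ at zero, Stirling's formula gives
$$|S^N|\,\varphi_0\,e^{-N(p-1)E^2/2p}\,e^{N(E^2/4-1/2)}=e^{N\Sigma+o(N)}.\tag{7}$$

**Lemma 5.** *Let $\mathcal A$ be a conjugation-invariant Borel set of matrices, and let $1/N\le r\le1$. Consider the event that $\Omega$ holds and that, for some $x\in\mathcal X_\delta$, we have $W(x')\in\mathcal A$ for all $x'$ within distance $r$ of $x$. Its probability is at most*

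*(a) $[C(1+\min(\delta,1)/r)]^N\,\mathbb P(\mathcal A)$;*

*(b) $e^{N\Sigma+o(N)}\,\mathbb P(\mathcal A)$, provided $r\to0$ and $\delta/r\to0$.*

*Proof.* (a) On the event, the set $\{x':|g(x')|\le\delta+Cr,\ W(x')\in\mathcal A\}$ fills a fraction at least $(cr)^N$ of the sphere. Its expected fraction is at most $\min(1,C(\delta+r))^N\,\mathbb P(\mathcal A)$. Apply Markov's inequality.

(b) Fix $u>0$. Consider the points $x'=\exp_x y$ with $|(M(x)^2+u^2)^{1/2}y|\le ur$. They satisfy $|y|\le r$, $e(x')=E+o(1)$, and
$$|g(x')|\le\delta+ur+Cr^2=(1+o(1))ur .$$
Let $v$ be the volume of a ball of radius $ur$ in $\mathbb R^N$. These points fill a volume at least $e^{-o(N)}v/|\det(M(x)-iu)|$. On the other hand, the expected volume of points with such an energy and gradient, and with $W\in\mathcal A$, is at most
$$|S^N|\,\varphi_0\,v\,e^{-N(p-1)E^2/2p+o(N)}\,\mathbb P(\mathcal A).$$
Use Markov's inequality, Lemma 3(i) and (7), and then let $u\downarrow0$. ∎

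We deduce a bound for any band of scales. Let $\eta<\eta'$ be deterministic elements of $\{0\}\cup[N^{-1/2},1/\log N]\cup\{\infty\}$. Then, with high probability,
$$\max_{\mathcal X_\delta}|\Phi_\eta-\Phi_{\eta'}|\le\frac{1+2\epsilon}\pi\sqrt{N\,(\ell(\delta)+b)\,(L(\eta,\eta')+b)}.\tag{8}$$
To see this, take $r=N^{-1/4}\log^{-2}N$ and $s=(\ell+b)/2$. The prefactor in Lemma 5(a) is then $o(e^{Ns})$. By Lemma 3(ii), each $\Phi_\eta$ with $\eta>0$ varies by $O(\sqrt N)$ on balls of radius $r$. So Lemma 1 gives (8) when $\eta>0$.

By Cauchy's estimate, $N^{-1/2}X(E+iN^{-1/2})$ also varies by $O(\sqrt N)$ on these balls. By (3) and Lemma 5(a), it is $O(\sqrt{Ns})$ throughout $\mathcal X_\delta$. Hence (2) covers the case $\eta=0$.

• **The upper bound.** If $\delta\ge\log^{-4}N$, then $\ell\sim\frac12\log N$, and (8) with $\eta=0$, $\eta'=\infty$ suffices.

Otherwise put $\eta'=\max(\delta^2,N^{-1/2})\log^6N$. By (8),
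$$\max_{\mathcal X_\delta}|\Phi_0-\Phi_{\eta'}|\le\frac{1+2\epsilon}\pi\sqrt N(\ell+2b).$$
The function $\Phi_{\eta'}$ varies by $O(\sqrt N)$ on balls of radius $r=\sqrt{\eta'}\log^{-2}N$. Here $r\to0$ and $\delta/r\to0$. Lemma 5(b) and Lemma 1, with $s=(1+\epsilon)\Sigma$, give
$$\max_{\mathcal X_\delta}|\Phi_{\eta'}|\le\frac{1+C\epsilon}\pi\sqrt{\Sigma N\log N}$$
with high probability. Adding the two bounds yields $\max_{\mathcal X_\delta}|\Phi_0|\le(1+C\epsilon)R_N$.

• **The lower bound.** By the symmetry $(H,E)\to(-H,-E)$, it suffices to find a point with $\Phi_0\ge(1-C\epsilon)R_N$. Lemma 4 provides $x_0\in\mathcal X_0$ with
$$\Phi_0(x_0)\ge\frac{1-\epsilon}\pi\sqrt{\Sigma N\log N}.$$
This is enough if $\ell\le b$. Suppose $\ell>b$, and put
$$d=\min(\delta,1)\log^{-3}N,\qquad \eta_1=d^2\log^{-6}N,\qquad \eta_2=d^2\log^4N .$$
Then $\eta_-<\eta_1\le\eta_+$ and $\log(\eta_1/\eta_-)=\ell-O(\log\log N)$.

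We first step off the stationary point without changing the energy. The matrix $M(x_0)$ has an eigenvalue above $c$ and one below $-c$. On the geodesic circle of radius $d$ in the plane of their eigenvectors, $e-e(x_0)$ takes both signs. So this circle contains a point $x_1$ with $e(x_1)=e(x_0)$, and $cd\le|g(x_1)|\le Cd$.

Now maximize
$$\Psi(x,\eta)=\Phi_\eta(x)+(1-2\epsilon)\frac{\sqrt N}\pi\log\eta$$
over the compact set defined by
$$e(x)=e(x_0),\qquad \eta_-\le\eta\le\eta_1,\qquad \kappa|x-x_1|^2\le2(\eta_1-\eta).$$
On this set $|x-x_1|=o(d)$. Hence $cd\le|g(x)|\le Cd\le\delta$, and $x\in\mathcal X_\delta$.

Suppose a maximizer $(x,\eta)$ had $\eta>\eta_-$. In the subspace of Lemma 3(iii), choose a unit vector $y$ orthogonal to $g(x)$ and $x_1$, with $\nabla\Phi_\eta\cdot y\ge0$. Let $x(t)$ be the geodesic of the energy level with initial velocity $y$. Then $\ddot x(0)=-x+\nu$, where $\nu\perp x$ and $|\nu|\le C/d$. Consequently the coefficient of $t^2$ in $|x(t)-x_1|^2$ is at most $3/2$, and the linear term vanishes. The curve $(x(t),\eta-\kappa t^2)$ therefore stays in the set for small $t>0$.

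By Lemma 3(ii), $|\nabla\Phi_\eta||\nu|\le C\sqrt N/(\eta\log N)$. So along this curve $\Psi$ increases by at least
$$t^2\Big(\epsilon-\frac C{\log N}\Big)\frac{\kappa\sqrt N}{\pi\eta}+o(t^2).$$
This contradicts maximality. Thus $\eta=\eta_-$, and comparison with $(x_1,\eta_1)$ gives
$$\Phi_{\eta_-}(x)\ge\Phi_{\eta_1}(x_1)+(1-2\epsilon)\frac{\sqrt N}\pi\log\frac{\eta_1}{\eta_-}.\tag{9}$$

It remains to compare the two ends of (9) with true indices. Lemma 3(ii) gives $|\Phi_{\eta_2}(x_1)-\Phi_{\eta_2}(x_0)|\le\sqrt N$. The three differences
$$\Phi_0(x_0)-\Phi_{\eta_2}(x_0),\qquad \Phi_{\eta_1}(x_1)-\Phi_{\eta_2}(x_1),\qquad \Phi_0(x)-\Phi_{\eta_-}(x)$$
are $O(\sqrt{Nb\ell})$ by (8). For the first we use $\delta=0$, and for the others $L=O(\log\log N)$. Since $b=o(\sqrt{\log N})$, we have $\sqrt{Nb\ell}=o(R_N)$. Hence $\Phi_0(x)\ge(1-C\epsilon)R_N$, and the theorem is proved. ∎

## IV. An application to approximate saddles

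In simulations of liquids, saddles are often sought by minimizing the squared gradient [13], and the points found need not be exactly stationary. In the $p$-spin model, formula (1) says which extreme deviations a given tolerance admits.

• For $\delta\le N^{-1/4}e^{o(\sqrt{\log N})}$, and only then, the extreme deviation is asymptotic to that of true saddles, $\pi^{-1}\sqrt{\Sigma N\log N}$.

• For $\delta=N^{-1/4}e^{u\sqrt{\log N}}$ with $u>0$, it is $\pi^{-1}(\sqrt\Sigma+2u)\sqrt{N\log N}$.

• For $\delta=N^{-\gamma}$ with $0\le\gamma<1/4$, it is $(2\pi)^{-1}(1-4\gamma)\sqrt N\log N$. This depends on neither $p$ nor $E$. The value at $\gamma=0$ also holds with no constraint on the gradient.

One might try to obtain the first value by balancing $e^{N\Sigma}$ against the Gaussian law of [1]. That overestimates it by a factor $\sqrt2$. The variance in [1] is $\pi^{-2}\log(1/\eta)$, with a regulator $\eta$ of about $1/N$. By Lemma 2, the right regulator for events of probability $e^{-sN}$ is $N^{-1/2+o(1)}$.

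## V. Conclusions

Two mechanisms produce extreme indices. On coarse spectral scales, the extreme is the best of $e^{N\Sigma}$ trials, one for each stationary point. On scales between $N^{-1/2}$ and $\delta^2$, the configuration is free to move, and each unit of $\log\eta$ adds $\sqrt N/\pi$ to the index.

Our result is restricted to leading order, to pure models, and to energies that stay away from the thresholds. It does not describe the fluctuations of the extremes, nor whether every intermediate index occurs.

## Appendix A: Uniform estimates

We prove Lemma 3. The bound on the derivatives of $H$ is the usual net estimate for the operator norm of a Gaussian tensor. When it holds, all quantities in the lemma are $N^C$-Lipschitz in $(x,z)$, if (iii) is read as a bound on the third largest eigenvalue of $\nabla^2\Phi_\eta$. Nets of polynomially small mesh have $e^{O(N\log N)}$ points. It therefore suffices to treat a fixed $(x,z)$, with failure probability $e^{-cN\log^2N}$.

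Regularity on such a net gives the rest of (i). We condition on a regular $W=W(x)$, work in its eigenbasis, and put $G=(W-z)^{-1}$ and $\eta=\operatorname{Im}z$.

Let $T$ be the restriction of $D^3H(x)$ to $x^\perp$. Its entries are independent up to symmetry. They have variance $(p-2)/N$ when the three indices are distinct, and twice that when exactly two coincide. Write $T_y=T(y,\cdot,\cdot)$. Along the great circle with unit velocity $y$, in a parallel frame,
$$\dot W=T_y+\cdots,\qquad \ddot W=D^4H(y,y,\cdot,\cdot)-(p-2)W+\cdots,$$
where the dots have bounded rank and bounded norm.

Thus $\nabla_y\mathcal L=\operatorname{Tr}GT_y+O(1/\eta)$. The trace is Gaussian, with variance at most $C\operatorname{Im}S/(N\eta)\le C\log N/\eta$. A net in $y$ gives (ii).

For (iii) take $z=z_\eta$. We have
$$\nabla^2\mathcal L(y,y)=\operatorname{Tr}G\ddot W-\operatorname{Tr}G\dot WG\dot W,\qquad \mathbb E_T\operatorname{Tr}GT_yGT_y=\frac{p-2}NS^2+O(\eta^{-2}).$$
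The terms of bounded rank contribute $O(\eta^{-2})$. The $D^4H$ term is $O(\sqrt{N/\eta}\log N)$, by the same Gaussian bound and (4). Moreover,
$$\operatorname{Tr}GW+S^2/N=(2m+z)X+X^2/N=2\pi i\rho_0X+o(\sqrt N/\eta).$$
Therefore, uniformly in $y$,
$$\nabla^2\Phi_\eta(y,y)=2\kappa\,\partial_\eta\Phi_\eta+Q(y)+o(\sqrt N/\eta),\tag{A1}$$
where
$$Q(y)=\frac1\pi\sum_{i,j}\operatorname{Im}(G_iG_j)\big[(T_y)_{ij}^2-\mathbb E(T_y)_{ij}^2\big].$$

Let $V=\{i:|\lambda_i-E|\le\sqrt\eta\}$. By (4) at height $\sqrt\eta$,
$$|V|\le CN\sqrt\eta,\qquad \sum_{i\notin V}|G_i|^2\le CN/\sqrt\eta .$$
The part of $Q(y)$ with $(i,j)\notin V^2$ is a centred quadratic form in standard Gaussians. Its Hilbert–Schmidt norm is $O(\eta^{-3/4})$ and its operator norm is $O(N^{-1}\eta^{-3/2})$. By the Hanson–Wright inequality [14] and a net in $y$, this part is
$$O(\sqrt N\,\eta^{-3/4}\log N+\eta^{-3/2}\log^2N)=o(\sqrt N/\eta).$$

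Now restrict $y$ to the $n=N-|V|\sim N$ coordinates outside $V$. The remaining part of $Q$ has the matrix
$$Q_0=\sum_{i\le j\in V}d_{ij}(\xi_{ij}\xi_{ij}^T-1),\qquad d_{ij}=\frac{2(p-2)}{\pi N}\operatorname{Im}(G_iG_j),$$
where the $\xi_{ij}$ are independent standard Gaussian vectors in $\mathbb R^n$. By (4), $\sum|G_i|^2\sim\pi\rho_0N/\eta$ and $\sum G_i^2=o(N/\eta)$. Hence
$$\sigma^2:=\sum d_{ij}^2\sim\Big(\frac\kappa{\pi\eta}\Big)^2,\qquad \frac{\sqrt N\max|d_{ij}|}\sigma\le\frac C{\sqrt N\eta}\le C\log^{-5}N .$$

As for the Wishart matrices of [15], the mean spectral distribution of $Q_0/(\sigma\sqrt n)$ tends to $\rho$. To prove it, replace the matrices $\xi\xi^T-1$ one at a time by Gaussian matrices with the same covariance. The result is a GOE matrix. By Taylor's formula to third order, the mean Stieltjes transform at a fixed point changes in total by $O(\sqrt n\sum|d_{ij}|^3/\sigma^3)=o(1)$.

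Finally write $Q_0=\Xi^TD\Xi-\operatorname{Tr}D$, with $D=\operatorname{diag}(d_{ij})$. By Chevet's inequality [14] and Gaussian concentration, $\|D\Xi\|\le C\sigma$ except with probability $e^{-cN\log^2N}$. On that set, $n^{-1}\operatorname{Tr}f(Q_0/(\sigma\sqrt n))$ is a $C/n$-Lipschitz function of $\Xi$, for any bounded 1-Lipschitz $f$. Extend it to a Lipschitz function everywhere and apply Gaussian concentration, with $f$ zero below $2-\epsilon$ and positive above. With the required probability, at least $cn$ eigenvalues of $Q_0$ exceed $(2-\epsilon)\sigma\sqrt n$. Together with (A1), this proves (iii). ∎

## Appendix B: Stationary points with a rare Hessian

We prove Lemma 4. Let $F=1_{\mathcal G_s}/\mathbb P(\mathcal G_s)$. The main task is to show that $F$, although exponentially large, decorrelates between two points of the sphere.

### 1. Gaussian kernels

For $n=N-1$ or $N-2$, give symmetric $n\times n$ matrices the scalar product $\langle A,B\rangle=\frac N2\operatorname{Tr}AB$. An $n\times n$ principal block of the GOE is then a standard Gaussian vector. The Ornstein–Uhlenbeck operator $P_t$ with correlation $t\in[0,1)$ has, relative to this law, the kernel
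$$k_t(A,B)=(1-t^2)^{-n(n+1)/4}\exp\Big\{\tau\langle A,B\rangle-\frac{t\tau}2\big(\langle A,A\rangle+\langle B,B\rangle\big)\Big\},\qquad \tau=\frac t{1-t^2}.$$
For a closed subgroup $\Gamma\subset SO(n)$, let $k_t^\Gamma$ be its average over the $\Gamma$-conjugates of $B$. Write $\bar k_t$ when $\Gamma=SO(n)$.

Put $\|f\|_t=\|P_{\sqrt t}f\|_{L^2}$. The semigroup property gives $\|k^\Gamma_{\sqrt t}(A,\cdot)\|_{L^2}^2=k_t^\Gamma(A,A)\ge1$. The Cauchy–Schwarz and Minkowski inequalities then give
$$\mathbb E f(A)f'(A')\le\|f\|_t\|f'\|_t,\qquad \|f\|_t\le\mathbb E\big[f(A)\,k_t^\Gamma(A,A)^{1/2}\big].\tag{B1}$$
The first holds when $A,A'$ have correlation $\pm t$. The second holds when $f\ge0$ is $\Gamma$-invariant.

**Lemma 6.** *Let $n=N-1$. The following hold uniformly over $A$ with $\mathsf d(A)=o(1)$.*

*(i) $\log\bar k_t(A,A)\le o(N)\,t/(1-t)$.*

*(ii) Suppose $|\operatorname{Tr}A|\le C$. Write $A=\begin{pmatrix}a_1&u^T\\u&A_1\end{pmatrix}$, and let $\Gamma$ be the stabilizer of the first basis vector. For $t\le c$,*
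$$\log k_t^\Gamma(A,A)\le o(1)(1+Nt^2)+C(t+Nt^3)+Nt\big(a_1^2+(|u|^2-1)^2\big).$$

*Proof.* (i) A Gaussian shift and Cauchy–Schwarz give Wang's Harnack inequality [16]:
$$(P_{\sqrt t}f(A))^2\le P_{\sqrt t}(f^2)(B)\,\exp\Big(\frac t{1-t}\langle A-B,A-B\rangle\Big).$$
Take $f=\bar k_{\sqrt t}(A,\cdot)$. By invariance we may replace $A$ and $B$ by their ordered diagonal forms. Take logarithms, average over Gaussian $B$, and use Jensen's inequality and $\mathbb E\,\mathsf d(B)^2\to0$.

(ii) We first bound $\bar k_t(A_1,A_1)$. Now $n=N-2$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For diagonal $B,B'$ of operator norm at most $3$, tilt Haar measure on $SO(n)$ by $\exp(\tau\langle B,OB'O^T\rangle)$. The Ricci curvature of $SO(n)$ is $(n-2)/4$, and the Hessian of the exponent is $O(\tau N)$. For small $\tau$, the Bakry–Émery criterion [17] therefore gives
$$\operatorname{Var}f\le \frac CN\,\mathbb E|\nabla f|^2.\tag{B2}$$
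The tilted measure is invariant under changing the signs of two columns of $O$. Hence $\mathbb EO_{ij}=0$, and (B2) gives $\mathbb EO_{ij}^2\le C/N$.

Let $\Lambda=\log\bar k_t$. Its mixed derivative, in the diagonal direction $U$ in both arguments, is
$$\tau\,\mathbb E\langle U,OUO^T\rangle+\tau^2\operatorname{Cov}\big(\langle U,OB'O^T\rangle,\langle B,OUO^T\rangle\big).$$
By (B2) the covariance is $O(N\|U\|_2^2)$. At zero tilt the expectation is $N(\operatorname{Tr}U)^2/2n$. Its derivative in the tilt is $\operatorname{Cov}(\langle U,OUO^T\rangle,\langle B,OB'O^T\rangle)$. This too is $O(N\|U\|_2^2)$, by (B2) and $\mathbb E\|UOU\|_2^2\le C\|U\|_2^4/N$.

Diagonalize $A_1$ and take $U=A_1-B$. Integrating the mixed derivative, we get
$$\Lambda(A_1,A_1)\le2\Lambda(A_1,B)-\Lambda(B,B)+Ct(\operatorname{Tr}U)^2+CNt^2\|U\|_2^2 .$$
Average over the ordered spectrum $B$ of a Gaussian block conditioned on $\|B\|\le3$. We have $\Lambda(B,B)\ge0$, and $\mathbb E\Lambda(A_1,B)\le o(1)$ by Jensen's inequality. Thus
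$$\Lambda(A_1,A_1)\le o(1)(1+Nt^2)+Ct.\tag{B3}$$

Next let $\hat u=u/|u|$ and $\phi(O)=\hat u\cdot O\hat u$. By definition,
$$k_t^\Gamma(A,A)=\bar k_t(A_1,A_1)\,(1-t^2)^{-(n+1)/2}\exp\Big\{\frac{Nta_1^2}{2(1+t)}-Nt\tau|u|^2\Big\}\ \mathbb E\,e^{N\tau|u|^2\phi},$$
where the expectation is tilted with $B=B'=A_1$.

Let $\mathbb E_w$ include a further tilt $e^{w\phi}$, with $0\le w\le N\tau|u|^2$. Inequality (B2) still holds. On $SO(n)$ we have $\Delta\phi=-\frac{n-1}2\phi$ and $|\nabla\phi|^2\le\frac12$. Integration by parts gives
$$(n-1)\,\mathbb E_w\phi\le w+N\tau\,\mathbb E_w\chi,\qquad \chi(O)=\hat u\cdot[A_1,OA_1O^T]O\hat u .$$
The sign symmetry gives $\mathbb E_0\chi=0$. Since $\chi$ is $C$-Lipschitz, (B2) gives $|\partial_w\mathbb E_w\chi|\le C/N$. Integrating in $w$, we obtain
$$\log\mathbb E_0e^{w\phi}\le\frac{(1+C\tau)w^2}{2(n-1)}.$$
The three terms of order $Nt^2$ in $\log k_t^\Gamma$ now add up to $\frac12Nt^2(|u|^2-1)^2$. With (B3), this proves (ii). ∎

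### 2. The first row

Write $W=\begin{pmatrix}a&v^T\\v&A\end{pmatrix}$ and $h(a,v)=\|F(a,v,\cdot)\|_t$.

If $W\in\mathcal G_s$, then by interlacing $\mathsf d(A)=o(1)$ and $A$ has at least $K-1$ eigenvalues below $E$. Let $\hat F(A)$ be the indicator of these two properties, divided by $\mathbb P(\mathcal G_s)$. Interlacing and Lemma 2 give
$$F(W)\le\hat F(A)\le e^{Ns+o(N)},\qquad \mathbb E\hat F\le e^{o(N)}.\tag{B4}$$
By (B1) and Lemma 6(i), for $t$ bounded away from $1$,
$$h\le\|\hat F\|_t\le e^{o(N)}.\tag{B5}$$

Let $U_0,U_1,\dots$ be the orthonormal polynomials of $\rho$, and put $\zeta_k=\sqrt{N/2}\,U_k(W)_{11}$ for $1\le k\le4$. In particular $(\zeta_1,\zeta_2)=\sqrt{N/2}\,(a,\ a^2+|v|^2-1)$.

**Lemma 7.** *For each $\epsilon>0$ there is $c_1>0$ such that*
$$h^2\le C\exp\{\epsilon(Nt^2+\zeta_1^2+\zeta_2^2)\}\qquad\text{if } t\le c_1\text{ and }|\zeta_1|,|\zeta_2|<c_1\sqrt N .$$
*Moreover, $h\le1+o(1)$ uniformly when $Nt^2$, $\zeta_1$ and $\zeta_2$ stay bounded.*

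*Proof.* Apply Lemma 6(ii) with first basis vector $v/|v|$. The Jacobi coefficients $a_1$ and $|u|^2$ are bounded on $\mathcal G_s$. Near $\zeta=0$ they are smooth functions of $\zeta/\sqrt N$, with values $0$ and $1$ at the origin. So the last term in Lemma 6(ii) is at most $Ct|\zeta|^2$. By (B1), almost everywhere,
$$h\le e^{o(1)(1+Nt^2)+C(t+Nt^3)}\ \frac{\int f(\zeta)\,e^{Ct|\zeta|^2}d\zeta_3\,d\zeta_4}{f_0(\zeta_1,\zeta_2)}.\tag{B6}$$
Here $f$ is the density of $\zeta$ given $W\in\mathcal G_s$, and $f_0$ is the unconditioned density of $(\zeta_1,\zeta_2)$.

Fix $\epsilon'>0$. The density $f_0$ is explicit, since $a$ is Gaussian and $N|v|^2$ is an independent chi-square variable. It tends to the standard Gaussian density. For small $c_1$ it is at least $c\,e^{-(1/2+\epsilon')(\zeta_1^2+\zeta_2^2)}$ in the stated range.

To estimate $f$, condition on the spectrum. In the eigenbasis, the first basis vector is $\xi/|\xi|$ with $\xi$ standard Gaussian. Thus $\zeta$ has the law of $(Y_1,\dots,Y_4)$ given $Y_0=0$, where
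$$Y_k=(2N)^{-1/2}\sum_i\big(\xi_i^2U_k(\lambda_i)-\delta_{k0}\big).$$
Since $\mathsf d(W)\to0$, the mean of $Y$ tends to zero and its covariance tends to the identity. For $|\omega|\le c\sqrt N$, with $c$ depending on $\epsilon'$, the product formula for the Laplace transform gives
$$|\mathbb E\,e^{(\omega+i\omega')\cdot Y}|\le C\,e^{(1/2+\epsilon')|\omega|^2}\,(1+|\omega'|^2/N)^{-cN}.$$

Fourier inversion at $\omega=0$ shows that $f$ tends uniformly to the standard Gaussian density. Since $|\zeta|\le C\sqrt N$, we may also invert at $\omega=(0,\zeta_1,\zeta_2,c_2\zeta_3,c_2\zeta_4)$, for small $c_2$ and $c_1\le c_2$. This gives
$$f(\zeta)\le C\exp\big\{-(\tfrac12-\epsilon')(\zeta_1^2+\zeta_2^2)-\tfrac12c_2(\zeta_3^2+\zeta_4^2)\big\}.$$
Insert these bounds in (B6), taking $\epsilon'$ and then $c_1$ small. Both claims follow almost everywhere. They then hold everywhere, because $\mathcal G_s$ is open and so $h$ is lower semicontinuous. ∎

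### 3. The second moment

Let $I=[E,E+1/N]$. Define
$$Z=\sum_x\frac{F(W(x))}{|\det M(x)|},$$
where the sum runs over stationary points with $e(x)\in I$ and with no eigenvalue of $M(x)$ in $[-N^{-3},N^{-3}]$.

Given $W$, the last condition removes a fraction $O(1/N)$ of $I$. The Kac–Rice formula therefore gives
$$\mathbb EZ\sim\mu:=|S^N|\,\varphi_0\,\mathbb P(e\in I).$$
At a point that contributes, $\mathsf d(W)\le1$. So all but $O(N^{7/8})$ eigenvalues satisfy $|\lambda_i-\gamma_i|\le N^{-1/4}$ and $|\gamma_i-E|\ge N^{-1/8}$. With the gap condition, this gives $|\det M|=e^{N(E^2/4-1/2)+o(N)}$. By (7), the pairs $x'=\pm x$ contribute at most $e^{N(s-\Sigma)+o(N)}\mu^2$ to $\mathbb EZ^2$.

For the other pairs we use the two-point Kac–Rice formula, with the covariances computed in [5] and recalled in [7]. Put
$$q=x\cdot x',\qquad t=|q|^{p-2},\qquad \Theta=\sum_{j=0}^{p-2}q^{2j},\qquad \vartheta=pq^p-(p-1)q^{p-2}.$$
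Their contribution to $\mathbb EZ^2/\mu^2$ is
$$(1+o(1))\sqrt{\frac N{2\pi}}\int_{-1}^1\frac{\Theta^{-(N-1)/2}\,dq}{\sqrt{(1-q^2)(1-\vartheta^2)}}\ \frac{\mathbb E_q[F(W)F(W');\ e,e'\in I,\ \text{gaps}]}{\mathbb P(e\in I)^2}.\tag{B7}$$
Here $\mathbb E_q$ is conditioned on $g(x)=g(x')=0$, and $1-\vartheta^2\ge c(1-q^2)$.

Take the first tangent vectors along the great circle through $x$ and $x'$. Group the couplings by their number of indices orthogonal to this circle. This shows that $(e,e',a,a')$, $(v,v')$ and $(A,A')$ are independent under $\mathbb E_q$. The blocks $A,A'$ are standard Gaussian with correlation $q^{p-2}$. Gaussian regression gives $(e+e')/2$ the variance $p/[2(p-1)N(1-\gamma(q))]$, where
$$\gamma(q)=\frac{q^p-q^{2p-2}}{1-q^{2p-2}+(p-1)q^{p-2}(1-q^2)}\le\gamma(|q|)=\frac t{1+t}\,\frac{\Theta-1}{\Theta+(p-1)t}.$$
We distinguish three ranges of $q$, with $q_0>0$ small and fixed.

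• $1-q^2\le e^{-N^2}$. Both $x$ and $\pm x'$ are stationary. By Taylor's formula, $M(x)$ has an eigenvalue of modulus at most $C|J|\sqrt{1-q^2}$. The conditioning only decreases $\mathbb E|J|^2$, so the gap condition has probability at most $N^C(1-q^2)$. This range contributes at most $e^{CN-N^2}$.

• $|q|\ge q_0$ and $1-q^2>e^{-N^2}$. Apart from the factor $\mathbb E\hat F(A)\hat F(A')$, the integrand is at most $e^{N\Upsilon(|q|)+o(N)}/(1-q^2)$, where
$$\Upsilon=-\tfrac12\log\Theta+\frac{p-1}pE^2\gamma,\qquad \Upsilon(1)=-\Sigma .$$
We check that $\Upsilon<0$ on $(0,1]$. We have $(p-1)t\le\Theta\le p-1$, and
$$4(p-1)t(\Theta+1)\le p(1+t)\big(\Theta+(p-1)t\big).$$
Indeed, this inequality is affine in $\Theta$, and at the two endpoints it reduces to $(p-2)(1-t)\ge0$ and $(1-t)^2\ge0$. Hence
$$\frac{4(p-1)}p\gamma\le\frac{\Theta-1}{\Theta+1}<\frac12\log\Theta .$$

Since $s<\Sigma$, we can choose $q_1<1$ with $\Upsilon+s<0$ on $[q_1,1]$. For $|q|\ge q_1$, (B4) bounds $\mathbb E\hat F(A)\hat F(A')$ by $e^{Ns+o(N)}$. For $|q|\le q_1$, (B1) and (B5) bound it by $e^{o(N)}$. This range contributes at most $e^{-cN}$.

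• $|q|\le q_0$. The conditional covariance matrix of $(e,e')$ differs from its value at $q=0$ by a relative $O(|q|^p)$. On $I^2$, their density is therefore at most $e^{CN|q|^3}$ times the product density. By (B1) and Cauchy–Schwarz, it remains to bound $\mathbb E_q[h(a,v)^2\mid e,e']$, and the same quantity at $x'$.

Given $e,e'\in I$, the entry $a$ is Gaussian with mean $O(|q|)$ and variance at most $2/N$. The components of $v$ are independent and centred, with variance $(1+O(|q|))/N$. To see this, note that the regression coefficients are smooth in $q$ and do not depend on $N$. At $q=0$, because $p\ge3$, the energies are independent of $a$ and of both gradients, and $v$ is independent of both gradients.

Fix a small $\epsilon$ in Lemma 7, and then take $q_0$ small. The vector $(\zeta_1,\zeta_2)$ leaves the range of that lemma with probability at most $e^{-cN}$, and there (B5) applies. Inside the range, Gaussian and chi-square tails give $\mathbb E\,e^{2\epsilon(\zeta_1^2+\zeta_2^2)}\le Ce^{C\epsilon Nq^2}$, with $C$ independent of $\epsilon$. Since $t\le|q|$, Lemma 7 yields
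$$\mathbb E_q[h^2\mid e,e']\le Ce^{Nq^2/4}.$$
For $q=O(N^{-1/2})$ it yields the bound $1+o(1)$, by uniform integrability. As $\log\Theta=q^2+O(q^4)$, dominated convergence in the variable $\sqrt Nq$ bounds this part of (B7) by $1+o(1)$.

Altogether $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$. Thus $Z>0$ with high probability, which proves Lemma 4. ∎
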